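# Parametric Correlations at the Hard Edge of a Chaotic Cavity under Perturbations of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the parametric correlations of transmission eigenvalues from the Hamiltonian of a cavity, without assuming a Brownian motion. The Hamiltonian belongs to the Lorentzian ensemble with $\beta=1,2$ or $4$, and there are two ideal leads with $N\to\infty$ channels each. For any finite family of deterministic interior perturbations $V$ with $\operatorname{tr}V$ and $\operatorname{tr}V^2$ bounded, we find all joint limit laws at the hard edge of open channels. For $\beta=2$ and two parameter values the limit is determinantal. Its two-point function is Macêdo's formula with the exponential replaced by the limit of $\det(1+s^2V^2)/\det(1+s'^2V^2)$, and his formula is recovered if and only if $\|V\|\to0$. For stronger perturbations obeying a trace-norm bound, we obtain the covariance of all $C^1$ linear statistics in the three classes. It confirms the Lorentzian-squared law for the conductance and corrects the Brownian prediction for shot noise.

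## I. Introduction

Transport through a chaotic cavity is governed by the transmission eigenvalues $T_j=1/(1+\nu_j^2)$. With $N$ channels in each lead, the $\nu_j$ have a hard edge at zero, where the natural variable is $x=N\nu$. A change of shape, or the displacement of an impurity, moves these levels.

Macêdo [1] modelled this response by a Brownian motion in the Laguerre ensemble, with a time $t$ proportional to the square of the perturbation. For $\beta=2$ and the Bessel index $\alpha=0$ appropriate to cavities, he found the density correlator

$$
\mathcal S(x,x')=16xx'\int_0^1\! s\,ds\int_1^\infty\! s'ds'\,J_0(2xs)J_0(2x's)J_0(2xs')J_0(2x's')\,\frac{\psi(s^2)}{\psi(s'^2)} \tag{1}
$$

with $\psi(y)=e^{ty}$, and proposed that it is universal. A hydrodynamic approximation also gave him the correlator of a linear statistic whose cosine transform in $\nu$ is $\tilde a$:

$$
\mathcal C(u)=\frac{2}{\beta\pi^2}\int_0^\infty k\,e^{-2ku^2/\mathcal E_c^2}\,\tilde a(k)^2\,dk . \tag{2}
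$$

For the conductance this is the Lorentzian-squared law of semiclassical theory [2]. He left open why Brownian motion of the S-matrix [3,4] gives an exponential instead.

Equation (1) has also been obtained by supersymmetry in a chiral matrix model [5], and it is now part of the theory of the extended Bessel kernel [6,7]. Those works start from a Gaussian or Brownian model of the levels. For closed systems, Smolyarenko, Marchetti and Simons [8] showed that perturbations of finite rank change the parametric correlations in the bulk, and our determinant factor is the hard-edge counterpart of theirs. Vianna [9] recently obtained hard-edge limits of determinants under perturbations with independent entries, by working in the singular basis and reducing to a finite block. Section III uses the same strategy. The Lorentzian-squared law has been derived by supersymmetry [10], and diagrammatic and circuit methods treat other observables at large $N$ [11].

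To our knowledge, Eq. (1) has not been proved for the scattering matrix of a perturbed Hamiltonian. We prove it for the cavity of Sec. II, find exactly when it fails, and determine what replaces it. There are three results.

1. For $\beta=1,2,4$, with $\operatorname{tr}V$ and $\operatorname{tr}V^2$ bounded, the joint limit of the spectra at any finite number of parameter values is given by an explicit infinite random matrix (Theorem 1).
2. For $\beta=2$ and two parameter values, all limiting correlation functions are explicit, and (1) holds with $\psi(y)=\lim\det(1+yV^2)$ (Theorem 2).
3. For $\beta=1,2,4$ and stronger perturbations with a trace-norm bound, Eq. (2) is replaced by Eq. (17) below (Theorem 3).

Section II relates the perturbation of the Hamiltonian to that of the S-matrix. Section III constructs the infinite matrix. Sections IV and V treat the hard edge and the power spectrum, and Sec. VI concludes.

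## II. S-matrix of a Perturbed Cavity

For $\beta=1,2,4$, *self-adjoint* means real symmetric, complex Hermitian or quaternion Hermitian, and $\mathbb G_n$ is $O(n)$, $U(n)$ or $Sp(n)$. Quaternions are written as complex $2\times2$ blocks. In that case $\operatorname{tr}$ is half the complex trace, and degenerate pairs of levels are counted once. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

The circular ensemble is the unique law on symmetric, arbitrary or self-dual unitary matrices that is invariant under $S\mapsto USU'$. Here $U$ is any complex unitary, and $U'$ is respectively its transpose, any unitary, or its dual.

Put $n=2N$. The cavity has $n$ contact sites and $m$ interior sites, where $m$ may depend on $N$ in any way. Its Hamiltonian $H$ belongs to the Lorentzian ensemble, which means that $F=(1-iH)(1+iH)^{-1}$ is circular. This ensemble has the same limiting local statistics as the Gaussian one [12]. Let $W$ be the inclusion of the contact sites, and let $V$ be a deterministic self-adjoint matrix on the interior sites. Up to a sign, the S-matrix for ideal leads is

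$$
S(V)=2W^\dagger(WW^\dagger+iH+iV)^{-1}W-1 . \tag{3}
$$

The singular values of its $N\times N$ reflection block $r$ are $\sin\chi_j$, with $0\le\chi_1\le\dots\le\chi_N\le\pi/2$. Thus $T_j=\cos^2\chi_j$ and $\nu_j=\tan\chi_j$.

Put $Z=(1-iV)(1+iV)^{-1}=e^{i\Theta}$, with $\Theta=-2\arctan V$. If $(WW^\dagger+iH+iV)\phi$ vanishes in the interior, the amplitudes $a=(1+iH)\phi$ and $b=Fa$ satisfy $a=Zb$ there. So $S(V)$ is obtained by closing the interior ports of $F$ with $Z$, as in the stub model [11]:

$$
S=F_{11}+F_{12}ZX,\qquad X=\Gamma F_{21},\qquad \Gamma=(1-F_{22}Z)^{-1}. \tag{4}
$$

For two closings $Z_0,Z_1$, unitarity of $F$ gives

$$
S_0^\dagger S_1-1=X_0^\dagger(Z_0^\dagger Z_1-1)X_1,\qquad XX^\dagger=\Gamma+\Gamma^\dagger-1 . \tag{5}
$$

Let $u$ range over a finite set containing $0$. We call a random family $S(u)$ *isotropic* if its joint law is invariant under $S(u)\mapsto US(u)U'$ (compare [13]). By (4), every family $S(V(u))$ is isotropic. In particular, closing ports of a circular matrix gives a circular matrix.

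For an isotropic family, write

$$
S(0)=UU',\qquad S(u)=U\Sigma(u)U',\qquad \Sigma(u)=\frac{1-ih(u)}{1+ih(u)} .
$$

By isotropy, the family $\Sigma(u)$ is independent of $S(0)$, and its law is invariant under conjugation by $\mathbb G_n$, the stabilizer of the unit matrix. The $h(u)$ are self-adjoint. We use the following condition on a family of self-adjoint matrices that vanishes at $u=0$.

**Condition (A).** As $N\to\infty$, each $\operatorname{tr}h(u)$ is bounded, and each $\operatorname{tr}h(u_1)\cdots h(u_l)$ with $l\ge2$ converges to a constant. For random matrices both statements are meant in probability.

A deterministic family with $\operatorname{tr}V(u)$ and $\operatorname{tr}V(u)^2$ bounded satisfies (A) along a subsequence. The matrices need not commute, and their ranks are unrestricted.

**Proposition 1.** *If the $V(u)$ satisfy (A), then the matrices $h(u)$ of the family $S(V(u))$ satisfy (A) with the same limits.*

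*Proof.* Let $\gamma=\Gamma-1$ at $V=0$. Keep $k$ interior ports open and close the others. By the Schur complement formula, the corresponding corner of $\Gamma$ is $(1-\hat F)^{-1}$, where $\hat F$ is a $k\times k$ corner of a circular matrix of size $n+k$. Its law does not depend on $m$. The squared singular values $y_j$ of $\hat F$ have density proportional to $|\Delta(y)|^\beta\prod_j(1-y_j)^{\beta(n-k+1)/2-1}$, where $\Delta$ is the Vandermonde determinant [14]. Hence every entry of $\gamma$ is $O(n^{-1/2})$ in every $L^p$.

Let $\Pi$ be a product of traces of words in $\gamma$, $\gamma^\dagger$ and self-adjoint matrices $\Theta_1,\dots,\Theta_l$, with each $\Theta_j$ occurring once. Suppose that there are at least two factors $\gamma$ or $\gamma^\dagger$, and that each has, cyclically, a $\Theta_j$ on both sides. We claim that

$$
|\mathbb E\,\Pi|\le \frac{C_l}{n}\prod_j\big(|\operatorname{tr}\Theta_j|+\|\Theta_j\|_2\big). \tag{6}
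$$

Indeed, $\mathbb E\,\Pi$ is a multilinear $\mathbb G_m$-invariant function of the $\Theta_j$. It is therefore a linear combination of products of traces of words in them [15]. The space of linear relations among these finitely many products decreases with the matrix size, so it is constant from some size $m_0(l)$ on. We may assume $m\ge m_0$, because adding sites on which all $\Theta_j$ vanish does not change $\mathbb E\,\Pi$. The coefficients in a basis are then bounded by a constant times the values on fixed matrices supported on $m_0$ sites. These values are $O(1/n)$ by Hölder's inequality, which proves (6).

Note that $\operatorname{tr}\Theta(u)$ and $\|\Theta(u)\|_2$ are bounded. Put $\mathcal H(u)=X^\dagger\Theta(u)X$, with $X$ taken at $V=0$. Since $XX^\dagger=1+\gamma+\gamma^\dagger$, Eq. (6) gives, for every $l\ge1$,

$$
\mathbb E\,\big|\operatorname{tr}\mathcal H(u_1)\cdots\mathcal H(u_l)-\operatorname{tr}\Theta(u_1)\cdots\Theta(u_l)\big|^2=O(1/n). \tag{7}
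$$

Now fix $u$ and close the ports with $e^{iv\Theta}$, $0\le v\le1$. Absorbing $e^{iv\Theta/2}$ into both sides of $F$ shows that $(e^{iv\Theta/2}X_v,\ e^{iv\Theta/2}\gamma_ve^{-iv\Theta/2})$ has a law independent of $v$. In particular the meromorphic function $\gamma_v$ is almost surely square integrable on $[0,1]$, so it has no pole there. With $\mathcal H_v=X_v^\dagger\Theta X_v$, Eqs. (4) and (5) give

$$
S_v^\dagger\dot S_v=i\mathcal H_v,\qquad \dot{\mathcal H}_v=iX_v^\dagger\Theta(\gamma_v-\gamma_v^\dagger)\Theta X_v .
$$

By (6), $\mathbb E\|\dot{\mathcal H}_v\|_2^2=O(1/n)$. Duhamel's formula then yields $\|S_0^\dagger S_1-e^{i\mathcal H(u)}\|_2=O(n^{-1/2})$ in probability.

There is a $\delta>0$ with $\|\Theta(u)\|\le\pi-2\delta$. Applied to a high even power, (7) shows that $\|\mathcal H(u)\|\le\pi-\delta$ with probability tending to one. Hence, up to a common unitary conjugation, $h(u)=-\tan(\mathcal H(u)/2)+O(n^{-1/2})$ in Hilbert–Schmidt norm. This error changes $\operatorname{tr}h$ by $O(1)$ and the traces of longer words by $o(1)$. Finally $V=-\tan(\Theta/2)$. Expand the tangent in its power series, which converges geometrically on $[-\pi+\delta,\pi-\delta]$, and apply (7) term by term. ∎

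## III. Infinite Ω-Matrices

### A. The unperturbed levels

In the circular ensemble put $x_j=N\sin\chi_j$ and $\lambda_j=x_j^2$. The density of the $\lambda_j$ [14] and the stationary density of Macêdo's model are proportional to

$$
|\Delta(\lambda)|^\beta\prod_j(1-\lambda_j/N^2)^{\beta/2-1}
\qquad\text{and}\qquad
|\Delta(\lambda)|^\beta\prod_j e^{-\beta\lambda_j/2N}. \tag{8}
$$

We use the known static limit [16]. In both ensembles $(x_1,\dots,x_k)$ converges in law, for every $k$, to the first $k$ points of the same sequence $0<\xi_1<\xi_2<\cdots$.

We also need a bound on the higher levels. For $z\ge1$ let $\eta=\sum_jz/(z+\lambda_j)$. Integrate by parts in each variable against $\lambda(1-\lambda/N^2)/(z+\lambda)$ in the first ensemble, and against $\lambda/(z+\lambda)$ in the second. In both cases this gives

$$
\tfrac\beta2\,\mathbb E\eta^2\le\tfrac\beta2\,z+2\,\mathbb E\eta .
$$

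So the mean number of $x_j$ below $\sqrt z$ is $O(\sqrt z)$, uniformly in $N$. Together with the convergence of $x_1$, this shows that $\sum_jx_j^{-3/2}$ is bounded in probability. It also shows that $\sum_j\xi_j^{-3/2}<\infty$ almost surely.

### B. The perturbation

Let $g_j,g_j'$ be independent Gaussian vectors whose entries are real, complex or quaternion, according to $\beta$, and have unit mean square. Consider the array

$$
\tfrac12\,(g_j^\dagger+ig_j'^\dagger)\,V(u)\,(g_k+ig_k'),\qquad j,k\ge1 . \tag{9}
$$

Let $P_1,P_2$ be the inclusions of the first and last $N$ of the $n$ coordinates. Put $e_\pm=(P_1\pm iP_2)/\sqrt2$ and $e=(e_+,e_-)$. We call the first $N$ sites of $e^The$ *low* and the last $N$ *high*. A site carries one complex index, or two if $\beta=4$. All minors in this section are complex determinants.

**Lemma 1.** *Under (A), the arrays (9) converge jointly in finite-dimensional distributions to arrays $G(u)$ whose law depends only on the limits in (A).*

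*Let $h(u)$ be a $\mathbb G_n$-invariant family satisfying (A), and put $B(u)=-in\,e^Th(u)e$. Its low block converges in the same sense to the corresponding $G(u)$. Conditionally on the spectrum of $h(u)$:*

*(i) $B$ has the same law as $\Phi B\Phi$, where $\Phi$ equals $e^{i\phi_j}$ on low site $j$ and $e^{-i\phi_j}$ on high site $j$, for any real $\phi_j$;*

*(ii) $\mathbb E|\det B_{IJ}|^2\le M^kk!$ whenever $|I|=|J|=k$, where $M$ depends only on bounds for $|\operatorname{tr}h|$ and $\|h\|_2$.*

*The arrays $G(u)$ also satisfy (i) and (ii), with no high sites.*

*Proof.* Let $g$ be a Gaussian matrix with $l$ columns. A real linear combination of entries of the matrices $g^\dagger V(u)g$ is a Gaussian quadratic form. Its cumulant of order $p\ge2$ is a fixed linear combination of traces of words of length $p$ in the $V(u)$. After centering, it has uniformly bounded exponential moments near zero. So the centered forms converge, and (9) is a centered form of this kind.

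Write $g=O(g^\dagger g)^{1/2}$, now with $n$ rows. Then $O$ consists of $l$ columns of a Haar matrix and is independent of $g^\dagger g$. Since $g^\dagger g/n\to1$ for fixed $l$, the corner $nO^\dagger hO$ differs from $g^\dagger hg$ by $o(1)$ in probability. This gives the convergence of $ne_+^The_+$. Invariance under rotations in the coordinate planes $(j,N+j)$ gives (i), jointly in $u$. It also shows that the factor $-i$ does not affect the limit.

For (ii), let $\tilde g$ be an independent copy of $g$. Symmetrization bounds the $L^p$ norm of $\|g^\dagger hg-\operatorname{tr}h\|_2$ by twice that of $\|g^\dagger h\tilde g\|_2$. Gaussian concentration, applied to $g$ and then to $\tilde g$, bounds the latter by $C(l+p)\|h\|_2$.

If $l\le n/4$, the smallest singular value of $g$ satisfies $\mathbb E s_{\min}^2\ge cn$, and $\|g^\dagger hg\|_2\ge s_{\min}^2\|O^\dagger hO\|_2$. By independence,

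$$
\big(\mathbb E\|nO^\dagger hO\|_2^p\big)^{1/p}\le C(l+p)\big(|\operatorname{tr}h|+\|h\|_2\big).
$$

For $l>n/4$ this bound is trivial. Now $B_{IJ}$ is a compression of a corner with $l\le4k$, and $|\det B_{IJ}|^2\le(\|B_{IJ}\|_2^2/k)^k$. Taking $p=2k$ proves (ii). The Gaussian estimate and Fatou's lemma give (ii) for $G$, and rotating $(g_j,g_j')$ gives (i). ∎

For one value of $u$, these arrays are of the type that appears in the classification of invariant ergodic measures on infinite matrices [17].

### C. Truncation

A subscript $K$ denotes the upper left $K\times K$ corner. Matrices of different sizes are compared after padding with zeros.

**Lemma 2.** *Let $B$ satisfy (i) and (ii). Let $D$ be a positive diagonal matrix, nondecreasing on the low indices, with $\sum_{\rm low}D_j^{-3/2}\le M$. Suppose there are at most $n$ high indices, each with $D_j\ge n$.*

*Let $\epsilon>0$, $K\ge K_0(M,\epsilon)$ and $n\ge n_0(M,\epsilon,K)$. Then, with probability at least $1-\epsilon$, the low block of $(D+B)^{-1}$ exists and lies within $\epsilon$ of $[(D+B)_K]^{-1}$ in Hilbert–Schmidt norm.*

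*Proof.* Divide $\det(D+B)$ and its cofactors with two low indices by $\det D$. Regard these quantities as one vector, with the Euclidean norm. Expansion in the entries of $D$ writes each component as a sum of terms

$$
\pm\frac{\text{a minor of }B}{D_JD_{J'}},\qquad D_J=\prod_{j\in J}D_j .
$$

Here $J$ is a set of $k$ low indices and $J'$ a set of $l$ high indices. For the determinant, the minor is the principal one on $J\cup J'$. For the cofactor $(i,j)$ we have $i,j\in J$, and row $i$ and column $j$ are removed from that minor. Each pair $(J,J')$ occurs in at most $1+k^2$ terms, and each term has mean square at most $C^{k+l}k!\,l!\,D_J^{-2}D_{J'}^{-2}$.

Fix a component and the set $J'$. By (i), two terms are orthogonal unless their sets $J$ meet every site in the same number of indices. This leaves groups of at most $2^k$ terms, which costs only a change of $C$. The same holds with $J$ and $J'$ exchanged.

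Since $D_j^{-3/2}\le M/j$, we have

$$
\sum_{|J|=k,\ J\not\subset[1,K]}D_J^{-2}\le\Big(\frac{M^k}{(k-1)!\,K}\Big)^{1/3}\frac{M^k}{k!},\qquad
\sum_{|J'|=l}D_{J'}^{-1}\le\frac1{l!},\qquad
\sum_{|J'|=l}D_{J'}^{-2}\le\frac{n^{-l}}{l!}.
$$

We split the terms into three classes.

* For $J\not\subset[1,K]$, use orthogonality in $J$ and the triangle inequality in $J'$. These terms have total $L^2$ norm at most $CK^{-1/6}\sum_lC^l/\sqrt{l!}=O(K^{-1/6})$.
* For $J\subset[1,K]$ and $J'\ne\emptyset$, use orthogonality in $J'$ and the triangle inequality in $J$. The total norm is $O_K(n^{-1/2})$.
* The remaining terms are the determinant $d_K$ and the cofactors of $(D+B)_K$, each divided by $\det D_K$. The first estimate, applied to all $J$, shows that their $L^2$ norm is bounded uniformly in $K$.

It remains to bound the normalized determinant $d_K=\det(1+D_K^{-1}B_K)$ from below. By (i), the law of $B_K$ is invariant under multiplication by a phase. Jensen's formula therefore gives $\mathbb E\log|d_K|\ge0$. Since $\mathbb E\log^+|d_K|$ is bounded, so is $\mathbb E\log^-|d_K|$. Thus $1/d_K$ is bounded in probability, uniformly in $K$, and Cramer's rule completes the proof. ∎

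Take $G$ independent of $\xi$, and define

$$
\Omega(u)=\operatorname{diag}(\xi_1,\xi_2,\dots)+G(u). \tag{10}
$$

This is an infinite version of the off-diagonal block of the Ω-matrices of [1]. Apply Lemma 2, with no high indices, to its finite corners. It shows that $[\Omega(u)_K]^{-1}$ is Cauchy in probability in Hilbert–Schmidt norm. We denote the limit by $\Omega(u)^{-1}$, and call the reciprocals of its singular values the *levels* of $\Omega(u)$.

## IV. Correlations at the Hard Edge

### A. Exact mapping onto an additive perturbation

Let $A_t,A_t'$ be independent self-adjoint $N\times N$ Brownian motions whose off-diagonal entries have mean square $t$. By *the Brownian model* we mean the singular values of the stationary process

$$
dY=(dA+i\,dA')/\sqrt2-Y\,dt/2N .
$$

They obey the Fokker–Planck equation of [1], with $\alpha=0$, $c=1/N$ and $t=2\tau/\gamma$ in the notation of that paper.

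**Theorem 1.** *Let $\beta=1,2$ or $4$. Let $S(u)$ be the cavity (3) with perturbations $V(u)$ satisfying (A), or any isotropic family whose $h(u)$ satisfy (A).*

*(a) For each $k$, the variables $N\nu_j(u)$, $j\le k$, converge in law, jointly in $j$ and $u$, to the lowest levels of the matrices $\Omega(u)$.*

*(b) Suppose also that $\|V(u)\|\to0$, and put $t(u,u')=\lim\operatorname{tr}(V(u)-V(u'))^2$. For a general isotropic family, use $h$ in place of $V$. Then each pair of spectra has the same limit as the Brownian model at time separation $t(u,u')$. If the $u$ are nonnegative and $t(u,u')=|u-u'|$, the whole family has the same limit as the Brownian model at the times $u$.*

*Proof.* By Proposition 1, it suffices to treat isotropic families.

(a) Let $\chi$ be the diagonal matrix of the angles of $S(0)$. Put $c=\cos(\chi/2)$, $s=\sin(\chi/2)$, $\varrho=s/c\le1$ and $d=\sin\chi$. The matrix $\Lambda$ with column blocks $\Lambda_1=e_+c+e_-s$ and $\Lambda_2=e_-c-e_+s$ is unitary, and

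$$
\Lambda^T\Lambda=\begin{pmatrix}\sin\chi&\cos\chi\\ \cos\chi&-\sin\chi\end{pmatrix}.
$$

This is the polar form of $S(0)$ [14]. So, up to unitary factors that do not affect singular values,

$$
r(u)=\Lambda_1^T\Sigma(u)\Lambda_1=2\Lambda_1^T(1+ih(u))^{-1}\Lambda_1-d ,
$$

where the $h(u)$ are $\mathbb G_n$-invariant and independent of $\chi$.

Put $b=-ie^The$ and $\mathcal M=\operatorname{diag}(\varrho,\varrho^{-1})+b$. From $e_\pm^Te_\pm=0$ and $e_+^Te_-=1$ we get

$$
e^T\big(1+ih-2\Lambda_1d^{-1}\Lambda_1^T\big)e=-\mathcal M .
$$

Let $\mathcal N$ be the low block of $\mathcal M^{-1}$, and put $R=(1+\varrho b_{22})^{-1}$ and $R'=(1+b_{22}\varrho)^{-1}$. The Woodbury identity, followed by block inversion, gives the exact relation

$$
2c\,r^{-1}c=(1,\ \varrho^{-1})\,\mathcal M^{-1}\binom{1}{\varrho^{-1}}-\varrho^{-1}
=(1-R'b_{21})\,\mathcal N\,(1-b_{12}R)-b_{22}R . \tag{11}
$$

Apply Lemma 2 to $n\mathcal M=D+B$, conditionally on $\chi$ and on the spectrum of $h$. The high entries of $D$ are at least $n$. The low entries $2N\tan(\chi_j/2)$ are at least $N\sin\chi_j$ and converge in law to the $\xi_j$. By Sec. III A and Lemma 1, the hypotheses therefore hold with probability close to one when $M$ is large. Letting $N\to\infty$ and then $K\to\infty$, we find that $\mathcal N(u)/n$ converges in law to $\Omega(u)^{-1}$, in Hilbert–Schmidt norm and jointly in $u$.

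We next show that the other factors in (11) are negligible. The matrix $\varrho b_{22}$ has bounded Hilbert–Schmidt norm, and its law is invariant under multiplication by a phase. Jensen's formula, used as in Lemma 2, shows that the reciprocal of the regularized determinant $\det_2(1+\varrho b_{22})$ is bounded in probability. Carleman's inequality [18],

$$
|{\det}_2(1+L)|\,\|(1+L)^{-1}\|\le e^{(1+\|L\|_2^2)/2},
$$

then bounds $\|R\|$ in probability. The same argument applies to $R'$.

The matrix $b$ is bounded. By (ii) with $k=1$, each fixed row or column of $b$ has norm $O(n^{-1/2})$ in probability. Since $\mathcal N/n$ is approximated by its finite corners, both $b_{21}\mathcal N/n$ and $\mathcal Nb_{12}/n$ tend to zero. Likewise $1\le c^{-1}\le\sqrt2$, and $c_j\to1$ for fixed $j$.

Dividing (11) by $n$ now gives $\|(Nr)^{-1}-\mathcal N/n\|\to0$ in probability. Singular values are continuous in operator norm, so the $N\sin\chi_j(u)$ converge to the levels of $\Omega(u)$. These levels are finite because each $S(u)$ is circular. Hence the $N\nu_j(u)$ have the same limit.

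(b) Traces of words of length at least three now tend to zero, so $G(u)$ is Gaussian. Computing covariances in (9) gives $G(u)=(A(u)+iA'(u))/\sqrt2$. Here $A$ and $A'$ are independent infinite Gaussian ensembles whose increments have off-diagonal mean square $t(u,u')$.

In the Brownian model, $e^{t/2N}Y_t$ is $Y_0$ plus an independent matrix Brownian motion of this form, taken at time $N(e^{t/N}-1)\to t$. The law of this motion is invariant under $Y\mapsto UYU'$, so we may take $Y_0$ diagonal. Its entries follow the second law in (8). Lemma 2 shows that the limit is (10) with $t(u,u')=|u-u'|$. This proves the last assertion, and also the assertion for pairs $(0,u)$.

For a general pair, take $u'$ as the base point. The difference between $\Sigma(u')^{-1}\Sigma(u)$ and $1-2i(h(u)-h(u'))$ is $O(1)$ in trace norm and $o(1)$ in Hilbert–Schmidt norm. So the rebased pair satisfies (A) with the same $t(u,u')$. ∎

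For $V(u)=uV_0$ with $\|V_0\|\to0$, we have $t(u,u')\propto(u-u')^2$. This justifies, for pairs of spectra, the identification of time with the squared perturbation in [1]. For several parameter values the limit is instead given by the linear family $G(u)=uG(1)$.

### B. The rescaled correlation functions

Put $j_y(\lambda)=J_0(2\sqrt{\lambda y})$.

**Theorem 2.** *Let $\beta=2$. Suppose that $\operatorname{tr}V$ and $\operatorname{tr}V^2$ are bounded, and that $\det(1+yV^2)\to\psi(y)$ for $y\ge0$, with $\psi\not\equiv1$. Label the spectra of $S(0)$ and $S(V)$ by $0$ and $1$.*

*In the variable $\lambda=(N\nu)^2$, the two spectra converge jointly to the determinantal process with kernel*

$$
\begin{aligned}
\mathcal K_{00}=\mathcal K_{11}&=\int_0^1 j_y(\lambda)j_y(\lambda')\,dy,\\
\mathcal K_{10}&=\int_0^1\psi(y)\,j_y(\lambda)j_y(\lambda')\,dy,\\
\mathcal K_{01}&=-\int_1^\infty\frac{j_y(\lambda)j_y(\lambda')}{\psi(y)}\,dy .
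\end{aligned} \tag{12}
$$

*For continuous test functions of compact support in $x=N\nu>0$, the covariance between the two level densities converges to (1). This limit coincides with Macêdo's formula for some $t$ if and only if $\|V\|\to0$.*

*Proof.* We may pass to a subsequence on which (A) holds. Taking limits of the ordered eigenvalues of $V^2$ gives

$$
\psi(y)=e^{t_0y}\prod_a(1+v_a^2y),\qquad t_0\ge0,\quad \sum_av_a^2<\infty,\quad \max_a|v_a|=\lim\|V\| .
$$

In particular $\psi$ is entire, has nonnegative coefficients, and grows at least linearly on $y>0$.

We compute the law of the levels of (10) from a convenient approximation. For $\beta=2$, the vectors $(g_j\pm ig_j')/\sqrt2$ in (9) are independent. Gaussian integration gives, for the $N\times N$ corner of $G$,

$$
\mathbb E\,e^{2i\operatorname{Re}\operatorname{tr}L^\dagger G_N}=\prod_k\psi(y_k)^{-1},
$$

where the $y_k$ are the eigenvalues of $L^\dagger L$. Thus $G_N$ is invariant under unitary multiplication on either side. Let $Y_0$ be an independent complex Gaussian matrix with entries of mean square $N$. By Lemma 2 and Theorem 1, the singular values of $(Y_0,Y_0+G_N)$ have the same limit as the cavity.

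Let $p(\lambda,\cdot)$ be the density of $|\sqrt\lambda+G_{11}|^2$. As an integral operator, $p$ satisfies $pj_y=j_y/\psi(y)$. Hankel inversion gives

$$
p(\lambda,\lambda')=\int_0^\infty\frac{j_y(\lambda)j_y(\lambda')}{\psi(y)}\,dy ,
$$

which is continuous for $\lambda,\lambda'>0$.

The average of $\exp(2i\operatorname{Re}\operatorname{tr}L^\dagger U\sqrt\lambda\,U')$ over independent Haar unitaries is a constant times $\det[j_{y_k}(\lambda_i)]/(\Delta(\lambda)\Delta(y))$ [19]. It follows that adding $G_N$ moves the ordered squared singular values with transition density

$$
\frac{\Delta(\lambda')}{\Delta(\lambda)}\det[p(\lambda_i,\lambda'_k)] .
$$

Indeed, by Andréief's identity this density multiplies the average by $\prod_k\psi(y_k)^{-1}$, and the Fourier transform determines the law. This step is familiar from the theory of Pólya ensembles [20].

The joint density of the two spectra is therefore proportional to

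$$
e^{-\sum_i\lambda_i/N}\Delta(\lambda)\,\det[p(\lambda_i,\lambda'_k)]\,\Delta(\lambda').
$$

Let $\psi_0=1$, $\psi_1=\psi$ and $\mathcal B=-\partial_\lambda\lambda\partial_\lambda$. With $L_k$ the Laguerre polynomials, define

$$
Q_k^a=\psi_a(\mathcal B)L_k(\lambda/N),\qquad
P_k^a=\int_0^\infty\frac{(Ny)^k}{k!}\,e^{-Ny}\,\frac{j_y(\lambda)}{\psi_a(y)}\,dy .
$$

The functions $P_k^0=N^{-1}e^{-\lambda/N}L_k(\lambda/N)$ are biorthogonal to the $Q_k^0$, and $P_k^1=P_k^0p$. Since $\mathcal Bj_y=yj_y$, expanding $pj_y=j_y/\psi(y)$ in powers of $y$ shows that $p=\psi(\mathcal B)^{-1}$ on polynomials. Hence $pQ_k^1=Q_k^0$. By the Eynard–Mehta theorem [21], the process is determinantal with kernel

$$
\sum_{k<N}Q_k^a(\lambda)P_k^b(\lambda')-\mathbf 1_{a<b}\,p(\lambda,\lambda'). \tag{13}
$$

Let $k/N\to y$. Concentration of the gamma density gives $NP_k^b\to j_y/\psi_b(y)$. Also $L_k(\lambda/N)\to j_y(\lambda)$, and $\mathcal BL_k(\lambda/N)=(k/N)L_{k-1}(\lambda/N)$. Summing the Taylor series of $\psi$ then gives $Q_k^a\to\psi_a(y)j_y$. Both limits hold boundedly and locally uniformly in $\lambda$. So the sum in (13) is a Riemann sum, and the kernel converges locally uniformly to (12). This identifies the limit law.

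In the cavity each spectrum is a determinantal projection process. The number of levels in a bounded interval is therefore a sum of independent Bernoulli variables, and its mean is bounded. All its moments are then bounded, so covariances converge. The cross covariance has density $-\mathcal K_{01}\mathcal K_{10}$, which becomes (1) on putting $\lambda=x^2$ and $y=s^2$.

If $\|V\|\to0$, then $\psi(y)=e^{t_0y}$. Conversely, suppose that (1) agrees with Macêdo's formula at time $t$. Regard $\mathcal S(x,x')/(xx')$ as a radial function of $x\in\mathbb R^2$. Take its Fourier transform and let $x'\to0$. Up to normalization, the result is

$$
\Xi(q)=\int_{|s|<1<|q-s|}\frac{\psi(|s|^2)}{\psi(|q-s|^2)}\,d^2s .
$$

As $|q|\to\infty$ we have $|q|^{-2}\log\Xi(q)\to-t_0$, so $t=t_0$. If some $v_a$ were nonzero, the integrand would be strictly smaller than for $\psi(y)=e^{t_0y}$. Hence all $v_a$ vanish. ∎

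For example, a single point scatterer of strength $v$ gives the factor $(1+v^2s^2)/(1+v^2s'^2)$ in (1). No choice of the Brownian time reproduces its correlator.

## V. The Power Spectrum

Statistics of the whole transmission spectrum decorrelate only under stronger perturbations. For $a\in C^1[0,1]$, write $a(\cos^2\chi)=\sum_{k\ge0}a_k\cos2k\chi$.

**Theorem 3.** *Let $\beta=1,2$ or $4$.*

*(a) Let $(S,S')$ be an isotropic pair with $|n^{-1}\operatorname{tr}S^\dagger S'|\to f$ in probability, where $f$ is a constant. For $a,b\in C^1[0,1]$,*

$$
\operatorname{cov}\Big(\sum_ja(T_j),\ \sum_jb(T_j')\Big)\longrightarrow\frac1{2\beta}\sum_{k\ge1}k\,a_kb_k\,f^{2k}. \tag{14}
$$

*(b) For the cavity pair $S(0),S(V)$, suppose that $n^{-1}\operatorname{tr}(1-Z)\to w$ and $\operatorname{tr}|1-Z|=o(n^{3/2})$. Then (14) holds with $f=1/|1+w|$.*

*Proof.* (a) We use the standard decomposition of $L^2$ of the circular ensemble [22]. Its irreducible subspaces $\mathcal F_\kappa$ occur once each and are labelled by integers $\kappa_1\ge\dots\ge\kappa_n$. The space $\mathcal F_\kappa$ contains

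$$
m_\kappa(S)=\prod_j(\det S_j)^{\kappa_j-\kappa_{j+1}},\qquad \kappa_{n+1}=0,
$$

where $S_j$ is the upper left corner on $j$ sites, and quaternion determinants are used if $\beta=4$. The Laplacian acts on $\mathcal F_\kappa$ as a fixed multiple of

$$
\sum_j\kappa_j\big(\kappa_j+\tfrac\beta2(n+1-2j)\big). \tag{15}
$$

Say that $\kappa$ has *degree* $l$ if its positive entries sum to $l$ and its negative entries to $-l$. A phase-invariant polynomial of degree at most $k$ in each of $S$ and $\bar S$ has components only of degree at most $k$.

By Schur's lemma, conditional expectation from $S'$ to $S$ acts on $\mathcal F_\kappa$ as a scalar. Evaluation at $S=1$ shows that this scalar is $\mathbb E\,m_\kappa(\Sigma)$. Let $\kappa$ have fixed degree $l$. By Jacobi's identity for complementary minors, $m_\kappa$ is a product of upper left minors of total size $l$ and conjugated lower right minors of total size $l$. By $\mathbb G_n$-invariance, each fixed corner of $\Sigma$ is $n^{-1}\operatorname{tr}\Sigma$ times the identity, up to $o(1)$ in probability. The scalar therefore tends to $f^{2l}$.

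Put $\varphi_j=2\chi_j$ and $Y_k=\sum_j\cos k\varphi_j$, so that $Y_0=N$. We show that $Y_k-\mathbb EY_k$ has asymptotically degree exactly $k$.

First-order perturbation of $r=\Lambda_1^T\Sigma\Lambda_1$ gives $\delta\chi_j=2\operatorname{Re}h_{j,N+j}$. So the gradients of the $\varphi_j$ are orthogonal and have equal constant length. On functions of $\varphi$, the Laplacian is thus a multiple of $\mathcal L=\rho^{-1}\sum_j\partial_j\rho\,\partial_j$, where

$$
\rho=|\Delta(\cos\varphi)|^\beta\prod_j\sin(\varphi_j/2)\cos^{\beta-1}(\varphi_j/2).
$$

Direct calculation, as in Johansson's method [23], gives

$$
\mathcal LY_k=-\beta k\Big(NY_k+\sum_{l=1}^{k-1}Y_lY_{k-l}\Big)+\sum_{l=0}^kc_{kl}Y_l ,
$$

with $c_{kl}$ independent of $N$. Multiply by $Y_k^{2p-1}$, integrate by parts, and use $|\nabla Y_k|^2\le k^2N$. Induction on $k$ shows that each $Y_k$ with $k\ge1$ is bounded in every $L^p$. Consequently

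$$
\mathcal LY_k=-\beta kN\,(Y_k-\mathbb EY_k)+O(1)\quad\text{in }L^2 . \tag{16}
$$

Pairing (16) with $Y_l$ gives

$$
\beta kN\operatorname{cov}(Y_k,Y_l)=\tfrac12kl\,\mathbb E(Y_{|k-l|}-Y_{k+l})+O(1),
$$

so $\operatorname{cov}(Y_k,Y_l)\to\delta_{kl}\,k/(2\beta)$.

In degree $l$, expression (15) equals $2\beta lN+O(1)$. The case $k=1$ of (16) fixes the normalization, so $\mathcal L$ acts in degree $l$ as $-\beta lN+O(1)$. By (16), the components of $Y_k-\mathbb EY_k$ of degree less than $k$ have norm $O(1/N)$. This proves (14) for polynomials.

For nonzero $\kappa$ with zero sum, (15) is at least $\beta(n-1)/2$. Hence $\operatorname{var}\sum_ja(T_j)\le C\sup|a'|^2$, and $\sum_kka_k^2$ obeys the same bound. Polynomial approximation in $C^1$ completes the proof of (a).

(b) By invariance we may take $Z$ diagonal, with entries $z_a$. Let $X_a$ be row $a$ of $X$, and put $f_n=n^{-1}\operatorname{tr}S(0)^\dagger S(V)$. By (5),

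$$
n(f_n-1)=\sum_a(z_a-1)\operatorname{tr}X_a(V)X_a(0)^\dagger .
$$

Leave port $a$ open and close the other interior ports. This gives an isotropic pair $\hat S(0),\hat S(V)$ of size $n+1$. The row $X_a(V)$ is the contact part of row $a$ of $\hat S(V)$, divided by $1-z_a\hat S(V)_{aa}$.

By the corner density used in Proposition 1, $\hat S_{aa}=O(n^{-1/2})$ and $(1-|\hat S_{aa}|)^{-1}=O(1)$ in every $L^p$. So $X_a(V)X_a(0)^\dagger$ differs from $(\hat S(V)\hat S(0)^\dagger)_{aa}$ by $O(n^{-1/2})$ in $L^1$.

The law of the unitary matrix $\hat S(V)\hat S(0)^\dagger$ is invariant under unitary conjugation. Its diagonal entry therefore differs from its normalized trace by $O(n^{-1/2})$ in $L^1$. That normalized trace is $f_n+O(1/n)$, because closing one port is a change of bounded rank and norm. Summing over $a$ gives

$$
\mathbb E\,\Big|f_n\big(1+n^{-1}\operatorname{tr}(1-Z)\big)-1\Big|\le Cn^{-3/2}\operatorname{tr}|1-Z|\to0 .
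$$

Since $\operatorname{Re}w\ge0$, we conclude that $f_n\to1/(1+w)$ in probability. ∎

As an application, let $V=uV_0$, where $V_0$ is traceless and has rank $o(n^2)$. Suppose that $\|V_0\|\to0$ and $2\operatorname{tr}V_0^2/n\to\mathcal E_c^{-2}>0$. The hypotheses of (b) then hold with $w=u^2/\mathcal E_c^2$, and the limiting autocorrelation is

$$
\mathcal C(u)=\frac1{2\beta}\sum_{k\ge1}\frac{k\,a_k^2}{(1+u^2/\mathcal E_c^2)^{2k}} . \tag{17}
$$

Its Fourier transform is the power spectrum

$$
\hat{\mathcal C}(\omega)=\frac{\sqrt\pi\,\mathcal E_c}{\beta}\sum_{k\ge1}\frac{k\,a_k^2}{(2k-1)!}\Big(\frac{|\omega|\mathcal E_c}{2}\Big)^{2k-1/2}K_{2k-1/2}(|\omega|\mathcal E_c),
$$

where $K_\mu$ is the modified Bessel function.

For the conductance only $a_1=1/2$ contributes. Equations (2) and (17) then both give $(1+w)^{-2}/(8\beta)$, with the same $\mathcal E_c$. For the shot noise $\sum_jT_j(1-T_j)$ we have $a_2=-1/8$ and $\tilde a(k)=\frac\pi4(1-k)e^{-k}$, so

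$$
\mathcal C_{\rm cavity}=\frac{1}{64\beta\,(1+w)^4},\qquad
\mathcal C_{\rm Eq.\,(2)}=\frac{1+2w^2}{64\beta\,(1+w)^4}.
$$

The correlator of the cavity decays as $u^{-8}$, whereas (2) predicts $u^{-4}$.

Theorem 3 also answers the question left open in [1]. By (15), Brownian motion of the S-matrix multiplies degree $k$ by $e^{-k\tau}$ at large $N$, in suitable units of time. It therefore gives (14) with $f^2=e^{-\tau}$. This agrees with the cavity for every $C^1$ linear statistic when

$$
\tau=2\log(1+u^2/\mathcal E_c^2).
$$

The exponential decay comes from using $\tau\propto u^2$ beyond small $u$. A rescaling of the Brownian time was already considered by Frahm and Pichard [4].

## VI. Summary and Conclusions

For a Lorentzian cavity with two equal ideal leads, we have determined the joint hard-edge limits under deterministic interior perturbations with bounded $\operatorname{tr}V$ and $\operatorname{tr}V^2$. The result covers all three symmetry classes and any finite number of parameter values. When $\|V\|\to0$, pairs of spectra follow Macêdo's Brownian model. For $\beta=2$ this condition is also necessary, and the kernel (12) describes the general case.

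Under the trace-norm condition of Theorem 3, the covariance of linear statistics depends on the perturbation through a single number. This confirms the Lorentzian-squared law for the conductance, replaces the general power spectrum formula, and reconciles the result with Brownian motion of the S-matrix.

We have not obtained closed formulas for the hard-edge correlation functions at $\beta=1,4$, where the limit is specified by (10). Unequal or non-ideal leads and other ensembles of Hamiltonians are not treated.
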